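# Tight RMR Bounds for Randomized Mutual Exclusion with CAS Against the Weak Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mutual exclusion for $N$ asynchronous processes with atomic read, write and compare-and-swap (CAS) operations. The cost of a lock is the expected number of remote memory references (RMRs) that a given process incurs in one passage, without amortization. Scheduling is controlled by the weak adversary, which knows the past but cannot act between a coin flip and the next operation of the same process. For this setting the best published upper bound was $O(\log N/\log\log N)$, and no non-constant lower bound was known.

We show that the complexity is $\Theta(\log\log N)$, in both the cache-coherent and the distributed shared memory model. The upper bound is attained by a non-abortable lock that is starvation-free with probability one. The lower bound holds for every lock that is deadlock-free with probability one, abortable or not.

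## 1 Introduction

A *lock* solves Dijkstra's mutual exclusion problem [8]: it admits processes to a critical section one at a time. Waiting is unavoidable, so locks are compared by their *remote memory references*, the accesses that cannot be served from a local cache or a local memory segment.

With reads, writes and CAS, deterministic locks need $\Theta(\log N)$ RMRs per passage. The algorithm is due to Yang and Anderson [17], and the lower bound to Attiya, Hendler and Woelfel [4]. Fetch-and-store on words that can hold a process ID reduces the cost to $O(1)$ [15]. Anderson and Kim [3] obtained $O(\log N/\log\log N)$ from certain fetch-and-$\phi$ primitives of constant rank. Primitives beyond CAS also help locks that allow a waiting process to abort [1, 14].

For randomized locks, the answer depends on what the scheduler knows. The *strong* adversary sees each coin flip immediately. Against it the complexity is $\Theta(\log N/\log\log N)$, by results of Hendler and Woelfel [13] and Giakkoupis and Woelfel [10]. The *oblivious* adversary fixes the schedule in advance. Against it, Bender and Gilbert [5] achieved $O(\log^2\log N)$ amortized RMRs, with a small probability of deadlock, and Giakkoupis and Woelfel [11, 12] achieved constant expected amortized cost. These amortized bounds do not limit the cost to a particular process.

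The *weak* adversary lies between the two. Pareek and Woelfel [16] used it to construct an abortable lock with $O(\log N/\log\log N)$ expected RMRs per passage. They pointed out that no non-trivial lower bound was known for this adversary, and that improving their upper bound appeared difficult even without aborts.

We determine the complexity of mutual exclusion in their model. Our starting point is one of their building blocks, a small counter that a process updates by guessing its value and applying CAS. The same device maintains the exact *parity* of the number of arrivals at an object. We show that parity is enough for an exponentially faster lock, and that this lock is optimal.

**Mutual Exclusion.** A lock provides methods `lock()` and `release()`. A process is in the Critical Section from the response of `lock()` until it calls `release()`. The two calls and the Critical Section form a *passage*. An execution is *fair* if every process that is inside a passage keeps taking steps and eventually leaves the Critical Section if it enters it.

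*Mutual exclusion* requires that no two processes are ever in the Critical Section together. *Deadlock freedom* requires that in a fair execution, whenever some passage is in progress, some passage later completes. *Starvation freedom* requires that every passage completes. For randomized locks, the two progress conditions must hold with probability one.

### 1.1 Model

Processes $0,\dots,N-1$ communicate through registers that support atomic read, write and CAS. They do not fail. Our algorithm only uses whether a CAS succeeded, while the lower bound allows CAS to return the old value. The lower bound also allows countably many registers and values.

A step consists of local computation and coin flips, followed by one shared memory operation or the response of a method. A *weak adversary* chooses the process that takes the next step, knowing all earlier steps but not the coin flips of the new one.

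In the *distributed shared memory* (DSM) model, each register belongs to the segment of at most one process. An access outside one's own segment is an RMR. In the *cache-coherent* (CC) model, segments are empty. Every write and every CAS is an RMR, and a read is an RMR unless the reader has a valid cached copy. An operation that changes a register invalidates the other processes' copies. Our results hold whether or not the remaining writes and CAS operations also do so.

A lock has *expected RMR complexity* at most $T$ if, for every weak adversary, every process $p$ and every $j$, process $p$ incurs at most $T$ RMRs in expectation during its $j$-th passage. Logarithms are binary.

### 1.2 Results

**Theorem 1.** *In the CC and DSM models with read, write and CAS, there is a starvation-free randomized lock with expected RMR complexity $O(\log\log N)$ against the weak adversary. Its `release()` method takes $O(1)$ steps. It uses registers of $O(\log N)$ bits, $O(N)$ of them in the CC model and $O(N\log N)$ in the DSM model.*

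**Theorem 2.** *In the CC and DSM models with read, write and CAS, every deadlock-free randomized lock has expected RMR complexity $\Omega(\log\log N)$ against the weak adversary. This holds even if each process performs at most one passage.*

The lock of Theorem 1 is not abortable. Theorem 2 makes no claim about amortized cost or about the oblivious adversary.

The lock uses randomness only to complement bits, which gives a deterministic consequence. Here an object's reads are charged like register reads, and its other operations like writes.

**Corollary 3.** *With read, write, CAS and readable bits that support atomic complementation, the worst-case RMR complexity of deterministic deadlock-free mutual exclusion is $\Theta(\log\log N)$ in both models. The lower bound still holds if arbitrary deterministic read-modify-write objects with $O(1)$ values are available.*

Section 2 presents two building blocks, Section 3 the lock, and Section 4 the adversary for the lower bound. The appendix contains the proofs.

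Besides the guessing technique of [16], the lock uses the recursion of van Emde Boas [9]. It also merges requests, as do combining trees [18] and the locks in [11, 12]. The lower bound keeps processes invisible round by round, following Cypher [7] and Anderson and Kim [2]. Hiding a group of processes in a cycle of register values goes back to Burns et al. [6].

## 2 Building Blocks

**A Randomized Parity Bit.** A parity bit is initially $0$ and supports `read()` and `flip()`. The latter complements the bit and returns nothing. We store the bit in one register. To flip it, a process repeatedly chooses $\beta\in\{0,1\}$ uniformly and executes CAS$(\beta,1-\beta)$, until an attempt succeeds. This is the technique of [16], applied to a cyclic counter instead of a saturating one.

The weak adversary fixes the value of the register before it learns $\beta$. This gives the following.

**Lemma 4.** *A `flip()` takes effect at its successful CAS. Conditioned on any history, each attempt succeeds with probability $1/2$.*

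**A Two-Port Gate.** A *gate* is a lock with methods `acquire(i)`, for a *port* $i\in\{0,1\}$, and `free()`. It is *held* from the response of an `acquire` until the matching `free()` is called, possibly by another process. A port may be reused as soon as the `acquire` call on it has returned, even if the gate is still held. Appendix A proves the following.

**Lemma 5.** *Suppose that calls to `acquire` on the same port never overlap, and that `free()` is called only on behalf of a holder, once. Then a gate can be implemented deterministically so that:*

*(a) it has at most one holder at any time;*

*(b) `acquire` incurs $O(1)$ RMRs and `free` takes $O(1)$ steps;*

*(c) in a fair execution in which every holder eventually frees the gate, every `acquire` returns.*

## 3 The Station Based Lock

Consider a binary arbitration tree of height $h=\lceil\log N\rceil$. A process that meets no contention can jump directly to its root. Any other process must cross the lower half and then the upper half, and applying this idea recursively still costs $\Theta(h)$.

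We arrange that a process which fails to make a jump is guaranteed to be merged with another process. Merged processes can then share the remaining work. A parity bit provides this guarantee.

**Teams.** Processes travel in *teams*. A team $Z$ is a list of processes, linked through registers `next[p]`, with a head and a tail. At most one member, the *driver*, executes code for the team. One member is the *spare*. The team also records the gate that it holds, $Z.\mathit{held}$, and a *debt* bit for each recursive call that it is executing.

A process starts as a team of its own, with no gate and no debts, and is both driver and spare. When teams merge, one of their spares becomes the new driver and another becomes the new spare.

**Stations.** A *station* $v$ of height $h$ has $2^h$ inputs and one gate. If $h=1$, its inputs are the ports of the gate. Otherwise let $g=\lfloor h/2\rfloor$. The station then also contains:

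- $2^{h-g}$ stations `low[j]` of height $g$, and one station `up` of height $h-g$;
- a parity bit `par`, and registers `busy` and `seen`, all initially $0$;
- a register `box` holding a list of at most two teams, initially empty.

The lock is a station `top` of height $\lceil\log N\rceil$. Process $p$ enters at input $p$. It receives messages in a register `inbox[p]` in its own segment, initially $\bot$.

```
cross(v, i)                          // run by the driver of team Z
 1  if v has height 1 then { move(v, i); return }
 2  v.par.flip(); Z.debt[v] ← 1
 3  if v.busy.CAS(0, 1) then                       // fast path
 4      move(v, 0); v.busy ← 0
 5      b ← v.par.read()
 6      if b ≠ v.seen then { v.seen ← b; Z.debt[v] ← 0 }
 7  else                                           // slow path
 8      j ← ⌊i / 2^g⌋; cross(v.low[j], i mod 2^g); cross(v.up, j)
 9      move(v, 1)
10  settle(v)

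move(v, port)
11  v.gate.acquire(port)
12  if Z.held ≠ ⊥ then Z.held.free()
13  Z.held ← v.gate

settle(v)
14  Y ← v.box; d ← Z.debt[v]; Z.debt[v] ← 0
15  if Y is empty and d = 0 then return
16  if Y is not empty and d = 1 then { v.box ← (); dispatch(v, Y·Z) }
17  else if |Y| = 2 then { v.box ← (Z); dispatch(v, Y) }
18  else { v.box ← Y·Z; v.gate.free() }
19  stop driving and go to line 22

lock_p()
20  next[p] ← ⊥; Z ← the team consisting of p
21  cross(top, p); inbox[Z.head] ← GO
22  await inbox[p] ≠ ⊥; msg ← inbox[p]; inbox[p] ← ⊥
23  if msg = GO then return else resume the team in msg

release_p()
24  if next[p] ≠ ⊥ then inbox[next[p]] ← GO else top.gate.free()
```

Method `dispatch(v, ·)` merges two or three teams. It concatenates their lists and adds their debts modulo 2. The merged team holds the gate of $v$ and keeps the spare of the second team. Its descriptor is written to the inbox of the spare of the first team.

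That process *resumes* the merged team as if `settle(v)` had just returned, continuing through the enclosing calls up to line 21. The position of $v$ within `top` determines this continuation. Teams that meet at $v$ are inside the same enclosing stations, so their debt bits correspond. A descriptor has $O(\log N)$ bits.

**The role of the box.** Every arrival at $v$ creates a debt. An indebted team either waits in the empty box or collects the teams already there. Line 6 cancels debts so that, once arrivals stop, the box ends up empty. A team without debt queues behind an occupied box. This prevents an endless stream of such teams from starving the occupant.

A *leg* is a maximal period in which a process drives one team. Appendix B proves the following.

**Lemma 6.** *The lock satisfies mutual exclusion and starvation freedom. Each process drives at most two legs per passage. Each leg consists of $O(\log\log N)$ register, gate and parity bit operations.*

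## 4 The Lower Bound

The adversary maintains many processes that have all incurred many RMRs, and that the rest of the system cannot detect. Three difficulties arise.

First, it cannot erase a process after seeing its coins, and it cannot order reads before writes. We therefore hide *clusters* of processes whose operations cancel each other. Second, a process may wait for another member of its cluster. We keep their private locations independent, so that a wake-up must use a register common to all clusters. Third, a process may search a huge number of registers with tiny probability. We bound such searches by a change of measure.

Fix a deadlock-free lock with expected RMR complexity $T$. Let $N$ be sufficiently large, and put
$$L=\log N,\qquad R=\left\lfloor\frac{\log L}{200}\right\rfloor,\qquad K=\lceil L^{1/20}\rceil,\qquad D=2^{K^3}.$$
We prove $T\ge R/2$, so we may assume $T\le R$. Note that $R4^R/K\to0$, that $L$ and $K^{3R}$ are $D^{o(1)}$, and that $2^{\sqrt L}$ exceeds every fixed power of $D$.

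Each process performs at most one passage, after which it is *finished*. Our adversary makes random choices of its own. This is allowed, because it is a mixture of deterministic weak adversaries.

**Lemma 7.** *Suppose that an adversary assigns each process a non-negative weight, initially $1/N$. Weights change only at its own random choices, and no choice increases any weight in conditional expectation. Charge each RMR the current weight of the process that incurs it. Then the expected total charge is at most $T$.*

**Clusters.** There are rounds $t=0,\dots,R-1$. At the start of round $t$, the unfinished participants form $M=2^\lambda$ clusters, where $\lambda\ge\sqrt L$. Each cluster has at most $K^{3t}\le D$ members: one *leader*, some *helpers* and some *followers*. The leader and the helpers are called *essential*.

There is a set $X$ of at most $t$ *core* registers. Each unfinished participant has a set of *private* registers, which includes its segment. We maintain two properties.

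- **(C1)** The private sets are pairwise disjoint and avoid $X$. Each member has accessed only core registers and its own private registers.
- **(C2)** For each cluster, choose to delete nobody, all its followers, or all its members. Removing the steps of the deleted processes leaves a legal execution, with the same coins and responses for everyone else. The final memory changes only in private registers of deleted processes.

Initially $\lambda=\lfloor L/5\rfloor$ and $X=\varnothing$. The clusters are $M$ distinct, uniformly chosen processes, whose private sets are their segments.

**Descriptions.** For the analysis, the state of a process includes its ID and its unused coin flips. The adversary never looks at those flips.

The *record* of an essential member consists of its state, its private set, and the contents of that set. The record of a follower is only its private set. The *description* $c_i$ of a cluster lists its members' records, and also the states and private contents of its followers.

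A configuration is described by $(\Pi,c_1,\dots,c_M)$, where $\Pi=(M,X,\sigma,\nu)$ is computed by the adversary. Here $\sigma$ is a memory that agrees with the real one outside the private sets, and $\nu$ is a distribution on cluster descriptions.

A measure of total mass at most one on such tuples is *regular* if, given $\Pi$, the $c_i$ are independent with law $\nu$, and the following hold under $\nu$.

- **(D1)** The number and roles of the members are fixed, their records are independent, and their private sets avoid $X$.
- **(D2)** Any given register is private to any given member with probability at most $M^{-5}$.

Initially $\sigma$ is the initial memory and $\nu$ describes a fresh process with a uniform ID. Appendix C.3 specifies how both are updated.

**Quiet and loud operations.** During a round, let $W$ be the set of core registers whose value has changed at some time since the round began. An operation of a leader is *quiet* if it accesses one of the leader's private registers or reads a register in $X\setminus W$. Otherwise it is *loud*.

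For fixed $W\subseteq X$, the *$W$-run* of a leader is its solo run from its state at the start of the round, with the core values of that time. The run ends with the first loud operation or with the response of `lock()`. Given $\Pi$, its operations depend only on the leader's record. The leader is *$W$-stuck* if this run is infinite.

Enlarging $W$ can only shorten the run. If a $W$-run ends at a register outside $X$, then it equals the $\varnothing$-run. Choose $B$ so that, for every $W$, the $\nu$-probability of a finite $W$-run longer than $B$ is at most $1/K$.

For $y\notin X$, let $\mu(y)$ be the $\nu$-probability that the $\varnothing$-run ends with an operation on $y$. For $y\in X$, let $\mu(y)=1$. Thus $\sum_y\mu(y)\le t+1$. The *level* of $y$ is
$$b(y)=\min\{\lfloor\log(1/\mu(y))\rfloor,\ 2\lambda\}.$$

A round has four phases.

**Phase 1: Retiring clusters.** Choose $a$ uniformly from $\{\lceil\lambda/2\rceil,\dots,\lambda-1\}$ and let $m=2^a$. Permute the clusters uniformly. *Retire* clusters $m+1,\dots,M$ one at a time: run the essential members round-robin until they finish, and then do the same for the followers.

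**Phase 2: One RMR per leader.** Let leaders $1,\dots,m$ in turn perform their $W$-runs for the current $W$, each cut off after $B$ steps. Each leader receives one label:

- *idle*, if it performs no loud operation;
- *alarm at $x$*, if its loud operation changes a register $x\in X\setminus W$;
- otherwise, where $x$ is the register of its loud operation, the *heavy class* $(W,x)$ if $b(x)\le a$, and the *light class* $(W,b(x))$ if $b(x)>a$.

Each of these loud operations is an RMR. It lies outside the leader's segment. In the CC model it is a write, a CAS, a first access, or a read of a register that has changed since the leader last accessed it.

**Phase 3: Forming new clusters.** Choose a leader $i_1$ uniformly from the $m$ leaders. The round fails if $i_1$ is idle or an alarm. Otherwise let $I$ be the set of clusters in its class, let $n=|I|$, and let $b$ be the level of the class. Put
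$$\lambda'=\lfloor|a-b|/10\rfloor,\qquad k=2^{\lambda'}\le M^{0.15}.$$
The round fails if $\lambda'<\sqrt L$.

Let $\pi$ be the $\nu$-probability that a $W$-run receives this label, and let $\nu^*$ be $\nu$ conditioned on that event. Put $\theta=1/D$ for a light class and $\theta=\mu(x)/D$ for a heavy class $(W,x)$. The round fails if $\pi<\theta$ or $n<\theta m$. Otherwise:
$$\text{light:}\quad n\ge k,\quad \nu^*\le D\nu,\quad \mu(y)\le\frac1{mk^{10}}\ \text{ for all $y$ of level } b; \tag{1}$$
$$\text{heavy:}\quad n\ge\frac{k^{10}}{2D}\ge k^9,\quad \nu^*\le MD\,\nu. \tag{2}$$

*Light class.* Select $i_1$ and $k-1$ further distinct, uniformly random clusters of $I$. These are the new clusters. Each selected leader adds the register of its loud operation to its private set.

*Heavy class.* Number the clusters of $I$ in execution order, and let $o=(o_1,\dots,o_n)$ be their operations on $x$. We identify $i_1$ with its position in this list. No other loud operation on $x$ lies between these operations. Let $\omega$ be the law of the operation under $\nu^*$.

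We define *shapes*, each with a length $\ell\le K^3$. If $\omega(\text{write})\ge K^{-2}$, we use only the following shapes.

- The *overwritten* shape of length $\ell$ occurs at $i$ if $o_{i+\ell}$ is the first write after $o_i$.

Otherwise, call a value $v$ *popular* if $\omega(\text{CAS expecting }v)\ge K^{-2}$, and use the following shapes.

- The *neutral* shape, of length 1, occurs at $i$ if $o_i$ leaves $x$ unchanged.
- A *cyclic* shape is a sequence $v_0,\dots,v_{\ell-1}$ of popular values, with $2\le\ell\le K^2$ and $v_r\ne v_0$ for $r>0$. It occurs at $i$ if $x$ has value $v_r$ before $o_{i+r}$ for all $r$, and value $v_0$ after $o_{i+\ell-1}$.

The *block* of an occurrence consists of positions $i,\dots,i+\ell-1$. Given the value before the block, the shape restricts each operation in the block to a set. This set consists of all operations, all non-writes, or all operations taking one specified value to another specified value (possibly the same). We count an occurrence only if each of these sets has $\omega$-probability at least $D^{-2}$. There are at most $D$ shapes, and at most one occurs at any position.

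The round fails if no shape occurs at $i_1$. Otherwise let $\tau$ be that shape, and write $\operatorname{occ}(\cdot)$ for its number of occurrences in a sequence. Choose $i_2,\dots,i_k$ independently and uniformly among its occurrences in $o$. The round fails unless every two of the $k$ positions differ by more than $\ell$. Let $s$ be the sequence left after removing the $k$ blocks. The round fails if $\operatorname{occ}(s)<k^7$.

The old clusters in each selected block form one new cluster. Members of the first old cluster keep their roles. In an overwritten block, everyone else becomes a follower. In a cyclic block, the other essential members become helpers, and followers remain followers. Finally, $x$ is added to $X$.

**Phase 4: Finishing the others.** Run the members of all unselected clusters round-robin until they finish. The order lists the clusters outside $I$ first, then the unselected clusters of $I$.

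**Overruns and collisions.** A *probe* is the first access by a process to a register that is neither core nor in its own private set. Every probe is an RMR. The round fails by *overrun* if Phase 1 reaches $MD$ probes or Phase 4 reaches $mD$ probes. It fails by *collision* in these cases:

- a probe in Phase 1 or 4 hits a private register of an unfinished process that is not being run;
- a loud operation in Phase 2 hits a private register of an unfinished process;
- in the light case, a selected leader and another leader apply their loud operations to the same register.

After a failure, or after the last round, all unfinished participants run round-robin. Appendix C proves the next three lemmas and derives Theorem 2 from them.

**Lemma 8.** *With probability one, each round fails or succeeds after finitely many steps. A successful round preserves (C1) and (C2).*

**Lemma 9.** *Let $P_t$ be the law of the description at the start of round $t$, restricted to the event that all earlier rounds succeeded. There is a regular measure $Q_t$ with $P_t\le 2\cdot4^t\,Q_t$.*

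**Lemma 10.** *All $R$ rounds succeed with probability at least $1/2$.*

## 5 Conclusion

With CAS, the expected cost of a passage against the weak adversary is $\Theta(\log\log N)$. This is exponentially smaller than against the strong adversary, and the ability to complement a bit atomically suffices to obtain it.

Three questions remain. Our lock relies on waiting team members being available to drive, so it does not support aborts, and we do not know whether abortable locks can match Theorem 2. Our lock also needs atomic CAS, which leaves the upper bound for read-write registers open. Finally, our adversary adapts to the execution, so constant expected cost per passage may still be possible against the oblivious adversary.

# Appendix

## A Implementation of the Gate

We use the two-sided lock that Yang and Anderson [17] place at each node of their tree. Provided that at most one process uses each side at a time, it is starvation-free and costs $O(1)$ RMRs per passage in both models. It needs $O(1)$ registers, plus, in the DSM model, a spin register for each potential user of each side.

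A gate consists of one such lock and a register $S$, initially `OPEN`. Each process has a flag `bell[p]` in its own segment, initially false.

```
acquire_p(i)
    enter the two-sided lock on side i
    if S.CAS(TAKEN, p) then { await bell[p]; bell[p] ← false }
    else S ← TAKEN
    exit the two-sided lock

free()
    if not S.CAS(TAKEN, OPEN) then { q ← S; S ← TAKEN; bell[q] ← true }
```

*Proof of Lemma 5.* The two-sided lock serializes the accesses to $S$ made by `acquire` calls. Each such call leaves $S=\texttt{TAKEN}$, so the next caller $p$ finds `TAKEN` or `OPEN`.

If $p$ finds `OPEN`, then the previous holder, if there is one, has freed the gate. Nobody else can change $S$ before $p$ writes it.

If $p$ finds `TAKEN`, then the previous holder's `free()` has not yet executed its CAS. That CAS will fail. The `free()` call will then restore `TAKEN` and ring $p$'s bell exactly once, and only then can $p$ return.

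This proves (a) and (c). The wait on `bell[p]` sees a single write, which gives (b). ∎

## B Analysis and Proofs of Correctness of the Lock

**Claim 11.** *All gates are used as Lemma 5 requires, and mutual exclusion holds.*

*Proof.* Say that a team *uses* input $i$ of $v$ from its call `cross(v,i)` until the first `acquire` within that call returns. We show, by induction over the execution, that each input and each port has at most one user at a time.

Input $p$ of `top` is used only by $p$. An input of `v.low[j]` is used only by the user of the corresponding input of $v$. Input $j$ of `v.up` is used only by the holder of the gate of `v.low[j]`, since `move` frees the old gate after acquiring the new one. This also covers the ports at height 1. At a higher station, port 0 is used only by the team that has set `busy`, and port 1 only by the holder of the gate of `up`.

Each holding of a gate belongs to one team at a time and is freed once. A `GO` message is created only by the team that holds the top gate. It passes along that team's list, and only the last member frees the gate. Mutual exclusion follows. ∎

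**Claim 12.** *Each process drives at most two legs per passage, and no inbox message is lost. Each leg has $O(\log\log N)$ operations.*

*Proof.* A process receives a team only when it is a spare, and it is then no longer a spare for the rest of its passage. It is a member of the team that it receives. That team cannot move until the process has cleared its inbox, so `GO` arrives later. This proves the first statement.

Stations are nested to depth $O(\log\log N)$. Call entering line 8 a *descent*, and executing lines 9–10 an *ascent*. After a descent at $v$, the team's debt at $v$ remains 1 until the leg ends or `settle(v)` is called. Such a call ends the leg.

The first ascent after a descent is at the station of the latest descent, so it ends the leg. A leg therefore has $O(\log\log N)$ ascents, followed by $O(\log\log N)$ descents and at most one more ascent. Before, between and after these events it makes at most two non-recursive calls of `cross`. Each event and each such call uses $O(1)$ operations. ∎

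**Claim 13.** *At each station $v$ of height greater than 1,*
$$v.\mathit{par}\oplus v.\mathit{seen}=[\,v.\mathit{box}\text{ is not empty}\,]\oplus\bigoplus_Z Z.\mathit{debt}[v].$$
*Here the sum is over all teams, and each debt update is regarded as simultaneous with the corresponding shared update.*

*Proof.* Both sides are initially 0. Line 2 complements both sides, as does line 6 when its condition holds. Method `settle(v)` changes whether the box is empty exactly when it clears a debt of 1. Merging teams preserves the sum of their debts. ∎

**Claim 14.** *In every fair execution in which all flips terminate, every passage completes.*

*Proof.* We first show that every held gate is eventually freed. Label each station by the word over $\{\texttt{low},\texttt{up}\}$ that leads to it from `top`. Order the labels in post-order, with `low` before `up`. Teams acquire gates in increasing order, and we use downward induction on this order.

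A process only drives its own team. Hence a message sent to its inbox is eventually processed. The holder of the top gate, or the merged team that inherits it, therefore frees it in line 18 or in line 24. The holder of another gate, or the team that inherits it, either frees it in line 18 or requests a later gate. That request succeeds by induction and Lemma 5(c), and the old gate is then freed.

It remains to exclude a team that stays in a box forever. Take a station $v$ of minimum height at which this happens. A team leaves the box within two further calls of `settle(v)`, so only finitely many such calls occur.

By the choice of $v$, every team that flips `v.par` eventually reaches `settle(v)`, possibly as part of a larger team. One call accounts for at most $N$ flips. So there are finitely many flips, and eventually all debts at $v$ are zero.

Consider the last flip. If the CAS that follows it in line 3 succeeds, that team later executes line 5. If the CAS fails, the team that currently owns `busy` later resets it and then executes line 5. Executions of lines 5–6 are serialized by the gate. The last one therefore reads the final value of `par` and leaves `seen` equal to it. By Claim 13 the box is eventually empty, a contradiction. ∎

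Lemma 6 follows from Claims 11, 12 and 14, since all flips terminate with probability one.

*Proof of Theorem 1.* By Lemma 6, a passage contains $O(\log\log N)$ operations and at most two waits on its inbox. By Lemmas 4 and 5, each costs $O(1)$ RMRs in expectation.

Let $f(h)$ be the number of stations within a station of height $h$, including itself. Then $f(1)=1$ and $f(h)=1+2^{h-g}f(g)+f(h-g)$. Induction gives $f(h)\le2^{h+1}-3$, so there are $O(N)$ stations. The teams containing a given process can visit only $2h-1$ stations, namely those on its all-slow route. Hence $O(N\log N)$ spin registers suffice in the DSM model. ∎

## C Analysis of the Adversary

### C.1 Weights

*Proof of Lemma 7.* Let $\mathcal A$ be the adversary and fix a process $q$. Define an adversary $\mathcal A_q$ that follows $\mathcal A$, except at random choices. If an outcome has probability $\alpha$ and changes $q$'s weight from $w>0$ to $w'$, then $\mathcal A_q$ chooses it with probability $\alpha w'/w$. These probabilities sum to at most one. With the remaining probability, $\mathcal A_q$ switches to round-robin scheduling.

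This is a weak adversary. For every finite history $H$ of $\mathcal A$, the ratios telescope to
$$\Pr\nolimits_{\mathcal A_q}[H]=N\,w_q(H)\Pr\nolimits_{\mathcal A}[H].$$
Sum over the histories that end with an RMR by $q$. The left side sums to at most $T$, so the expected charge to $q$ is at most $T/N$. Now sum over $q$. ∎

We use two weight assignments. *Leader weights* give each leader weight $1/M$ at the start of a round. After the choice in Phase 1, they give $1/m$ to each of the first $m$ leaders. After Phase 3, viewed as a single choice, they give $1/k$ to each new leader. All other weights are zero.

*Member weights* in round $t$ give every member of the corresponding clusters the weights $K^{-3t}/M$, $K^{-3t}/m$ and $K^{-3(t+1)}/k$, respectively.

**Claim 15.** *Both assignments satisfy the hypothesis of Lemma 7.*

*Proof.* A process is chosen initially with probability $M/N$. Given $a$, a cluster is among the first $m$ with probability $m/M$.

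In Phase 3, the value of $k$ with which a leader can be selected is determined by its class. A leader in a light class is selected with probability at most $(n/m)(k/n)=k/m$. In a heavy class, a shape is chosen with probability $\operatorname{occ}(o)/m$, and each of the $k$ positions is then uniform among its occurrences. So a leader again remains a leader with probability at most $k/m$.

An old cluster belongs to at most $K^3$ possible blocks. It therefore survives with probability at most $K^3k/m$. ∎

### C.2 Invisibility of Clusters

*Proof of Lemma 8.* Consider the retirement of a cluster. By (C2), we may delete its followers and all other clusters. In the resulting execution, which has positive probability under a fixed schedule, its essential members are the only unfinished participants. By deadlock freedom they finish with probability one when run round-robin.

Their real run is the same until they access a private register of a deleted process. By (C1), the first such access is a probe, and hence a collision. The same argument applies to the followers, with only the other clusters deleted. Without a collision, these runs can be appended after any permitted deletion among the other clusters. So Phase 1 preserves both properties.

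Phases 2 and 3 are finite. A permitted deletion among the new clusters induces a permitted deletion among the old ones. It therefore suffices to check the steps of Phase 2.

Quiet operations are unaffected. They use private registers, or core registers that every preceding operation of the round has left unchanged. In the light case, each deleted loud operation is on a register that no other leader uses and that becomes private.

In the heavy case, we delete whole blocks, or all but the first operation of an overwritten block. Neutral and cyclic blocks restore the value of $x$. The write that follows an overwritten block is not deleted, because the selected positions differ by more than $\ell$. Hence all remaining responses, and the final value of $x$, are unchanged.

This proves (C2) for the new clusters. Property (C1) follows from the absence of collisions and the updates to $X$ and the private sets. Phase 4 is handled like Phase 1, with all new clusters deleted. ∎

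### C.3 The Distribution of New Clusters

We define an *ideal round* that can be applied to any description, even one that no execution realizes. It makes the same choices and has the same failure rules as the real round, except that it ignores collisions. It works on the memory $\sigma$ as follows.

- In Phase 1, the private contents of a process are copied into $\sigma$ when its group starts running.
- The labels of Phase 2 are computed from the leaders' records. Responses to loud operations are computed from $\sigma$ as it is at the end of Phase 1. For a selected light leader we use that value directly. For a heavy class we apply the loud operations on $x$ in order.
- Only the unselected clusters then copy their private contents into $\sigma$ and apply their Phase 2 operations to it. For this, only the order of operations on each single register matters. Phase 4 runs on the result and produces the new $\sigma$.
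- In the heavy case, $x$ is removed from any private set that contains it.

Without a collision, the real and ideal rounds agree, by the proof of Lemma 8. The real adversary updates $\sigma$ by these rules.

Let $V$ consist of $\Pi$, $a$, the retired clusters, all labels, the chosen class, the clusters outside $I$, the ordered list of unselected clusters in $I$, and, in the heavy case, $\tau$. It does not contain the selected positions. Phase 4 of the ideal round is a function of $V$.

**Claim 16.** *Start the ideal round from a regular measure, and condition on $V$ and on Phase 3 not failing. The law of the new cluster descriptions is at most $4(\nu')^{\otimes k}$, for a distribution $\nu'$ with these properties:*

*(a) $\nu'$ satisfies (D1);*

*(b) any register is private to any given member with probability at most $1/(mk^5)$;*

*(c) $\nu'$ is determined by $\Pi$, the adversary's choices and the observed operations.*

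*Proof.* Phase 1 uses only the retired clusters. Once it is fixed, a sequence of labels determines the set $W$ that each leader sees. The event that this sequence occurs is an intersection of events, one for each leader's record. Hence, given the labels, the clusters remain independent, and those in $I$ have law $\nu^*$.

*Light class.* Given $V$, the selected clusters are independent with law $\nu^*$. Let $\nu'$ be the law of one such cluster after its leader has been advanced. Both the conditioning and the update involve only the leader's record, so (D1) holds. By (1), the probability in (b) is at most
$$DM^{-5}+\frac{D}{mk^{10}}\le\frac1{mk^5}.$$

*Heavy class.* We regard $o$ and $s$ as sequences of clusters. The value of $x$ before these sequences is determined by $V$. Let $j$ be a gap of $s$, including its two ends, and let $e$ be an $\ell$-tuple of clusters. Call $(j,e)$ *admissible* if inserting $e$ at $j$ creates an occurrence of $\tau$ with block $e$.

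Removing the selected blocks is a bijection between

- sequences $o$ with $k$ ordered occurrences of $\tau$ at pairwise distance greater than $\ell$, and
- sequences $s$ with $k$ ordered admissible pairs whose gaps are distinct.

Indeed, neutral and cyclic blocks do not affect the values outside them, and overwritten shapes depend only on which operations are writes.

The bijection only rearranges independent samples from $\nu^*$. Given $o$ and the class, the adversary chooses any particular such tuple of positions with probability
$$\frac1n\operatorname{occ}(o)^{1-k}. \tag{3}$$

An occurrence involves at most $\ell+1$ consecutive positions. Occurrences in $o$ that meet no selected block correspond to occurrences in $s$ that span no selected gap. Therefore
$$|\operatorname{occ}(o)-\operatorname{occ}(s)|\le2k\ell. \tag{4}$$
Since $\operatorname{occ}(s)\ge k^7$, the quantity (3) varies by a factor of at most 2 when $s$ is fixed.

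Let $\rho$ be the product of counting measure on the gaps and $(\nu^*)^{\otimes\ell}$, restricted to admissible pairs and normalized. Each occurrence in $s$ supplies a different gap of positive mass. This is the gap before the occurrence or, for an overwritten shape, the gap before its closing write. All positive gap masses are equal for overwritten and cyclic shapes. For the neutral shape they differ by a factor of at most $D^2$.

So each gap has $\rho$-probability at most $D^2/k^7$, and $k$ independent samples from $\rho$ have distinct gaps with probability at least $1/2$. Together with the factor 2 from (3), this bounds the conditional law of the $k$ pairs by $4\rho^{\otimes k}$.

Given $V$, each pair determines a new cluster description. Let $\nu'$ be the image of $\rho$.

Under $\rho$ and given $j$, the old clusters in $e$ are independent. Each has law $\nu$, conditioned on an event about its leader's record. These events do not depend on $j$, except for the neutral shape, whose block has only one leader.

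The new record of the new leader depends on its old record and on $j$. Every other new record depends only on the corresponding old record. For a cyclic block, this is because the shape fixes the value that each operation encounters. For an overwritten block, it is because the later leaders become followers, whose records contain only their private sets. This proves (a).

Each old cluster in $e$ has law at most $D^2\nu^*\le MD^3\nu$, by (2). The probability in (b) is thus at most $D^3M^{-4}\le1/(mk^5)$.

In both cases $\nu'$ depends on $V$ only through $\Pi$, the adversary's choices, the label, the shape, and observed operations and values. This gives (c). ∎

The adversary replaces $M$ by $k$ and $\nu$ by $\nu'$. Part (b) implies (D2).

*Proof of Lemma 9.* Let $Q_0$ choose the IDs independently and uniformly. It is regular because $1/N\le M^{-5}$. The IDs are distinct with probability at least $1/2$, so $P_0\le2Q_0$.

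Apply the ideal round to $Q_t$ and keep its successful outcomes. Define $Q_{t+1}$ by retaining the resulting measure on $\Pi$ and drawing the new clusters independently from $\nu'$. It is regular. By Claim 16, the image of $Q_t$ is at most $4Q_{t+1}$. A successful real round agrees with the ideal round, so $P_{t+1}$ is at most the image of $P_t$. The lemma follows by induction. ∎

### C.4 Failure Probabilities

Call an outcome of the ideal round an *accident* if the initial private sets are pairwise disjoint and one of the following happens:

- a collision occurs before the round ends;
- Phase 3 fails for a reason other than $\lambda'<\sqrt L$ or leader $i_1$ having returned from `lock()`.

**Claim 17.** *Under a regular measure, an accident has probability $O(1/K)$.*

*Proof.* We bound each cause in turn.

*Collisions.* There are at most $MD$ unfinished participants. The probes made in Phase 1 before a given process starts running are independent of its private set. This follows from the independence of clusters and, for a follower, from (D1). By (D2), a collision in Phase 1 has probability at most $(MD)^2M^{-5}$.

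A loud operation outside the core is determined by the leader's $\varnothing$-run. It is therefore independent of every other private set. So a loud operation hits a private set with probability at most $m\cdot MD\cdot M^{-5}$.

By (1), a selected light leader shares its register with another leader with probability at most $km\cdot D/(mk^{10})$.

The probes of Phase 4 are determined by $V$. By Claim 16, a collision there has probability at most $4\cdot mD\cdot kD/(mk^5)$.

All these bounds are $o(1/K)$.

*Stuck leaders.* Let $\beta(W)$ be the $\nu$-probability of being $W$-stuck. It does not increase when $W$ grows. We show that $\beta(W)\le1/K$ after Phase 1, except with probability $o(1/K)$.

Call a retirement *disturbed* if the helpers, run round-robin without their leader, hit one of the leader's private registers within their first $MD$ probes. This hypothetical run is independent of the leader's record, by (D1). Hence some retirement is disturbed with probability at most $M\cdot MD\cdot M^{-5}$.

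Consider an undisturbed retirement that completes without an overrun. Suppose its leader is stuck for the set $W$ at its beginning. Then $W$ must grow during this retirement. Otherwise, by induction on the steps, the helpers follow their hypothetical run and the leader follows its infinite $W$-run, so the leader never finishes. Since $|X|\le t$, at most $t$ retired leaders can be stuck in this way.

At least $M/2$ clusters are retired. Divide them into $t+1$ groups, each containing at least $u=\lfloor M/(2t+2)\rfloor$ clusters. If no retirement is disturbed and Phase 1 completes, some group contains no stuck leader.

If moreover $\beta(W)>1/K$ at the end of the phase, then this inequality held throughout. Each retired leader is independent of the earlier retirements. So the probability of this combination is at most $(t+1)(1-1/K)^u=o(1/K)$.

When $\beta(W)\le1/K$ after Phase 1, leader $i_1$ is stuck with probability at most $1/K$. It is cut off during a finite run with probability at most $1/K$. It is an alarm with probability at most $t/m$.

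*Small classes.* For fixed $W$, the thresholds $\theta$ of all classes sum to at most $(t+1+2\lambda)/D$. This bounds the probability that $\pi<\theta$. At most $t+1$ sets $W$ appear in Phase 2. Hence the classes with $n<\theta m$ contain at most a fraction $(t+1)(t+1+2\lambda)/D$ of the leaders. Both bounds are $o(1/K)$.

*No shape.* Given the labels and a heavy class, the operations $o_i$ are independent with law $\omega$, and $i_1$ is uniform among them. The requirement of probability at least $D^{-2}$ discards an occurrence of a given shape at $i_1$ with probability at most $D^{-2}$. Over all shapes it costs at most $1/D$, so we ignore it below.

If $\omega(\text{write})\ge K^{-2}$, then no shape occurs at $i_1$ with probability at most $K^3/n+e^{-K}$.

Otherwise, call an operation *irregular* if it is a write or changes an unpopular value. Given the preceding operations, this has probability at most $2K^{-2}$. Remove the irregular operations, and cut the remaining runs into segments of at most $K^2$ consecutive operations. The expected number of segments is at most $3n/K^2+1\le4n/K^2$.

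Call a value $v$ *frequent* if $\omega(\text{CAS expecting }v)\ge1/K$. There are at most $K$ frequent values. In expectation, at most $n/K$ CAS operations change a value that is not frequent.

Now consider an operation in a segment that changes a frequent value $v$. If $v$ is restored within the segment, then every intermediate value is changed by an operation that is not irregular, and is therefore popular. So a cyclic shape occurs. If $v$ is not restored, the operation is the last one in its segment that changes $v$. There are at most $K$ such operations per segment.

Every operation that changes no value is neutral. So the expected number of positions without a shape is at most
$$\frac{2n}{K^2}+\frac nK+\frac{4n}K\le\frac{7n}K.$$

*Rare shapes and close blocks.* By (2), the shape at $i_1$ has fewer than $2k^7$ occurrences with probability at most $2Dk^7/n\le2D/k^2$. Otherwise, two selected positions are within distance $\ell$ with probability at most $k^2(2\ell+1)/k^7$. If neither event happens, (4) gives $\operatorname{occ}(s)\ge k^7$. ∎

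*Proof of Lemma 10.* The real and ideal rounds agree up to the first collision. There are thus four ways to fail.

*Accidents.* By Lemma 9 and Claim 17, their total probability is $O(R4^R/K)=o(1)$.

*Leader $i_1$ returns from `lock()`.* A leader that does so stays in the Critical Section for the rest of Phase 2. By mutual exclusion there is at most one such leader. It is chosen with probability at most $1/m$, which sums to $o(1)$ over all rounds.

*Overruns.* Fix a round $t$. Use the member weights, but stop updating them just before the choice in Phase 1 of that round. Every probe of that phase is then charged $K^{-3t}/M$, so an overrun is charged at least $DK^{-3t}$. By Lemma 7 its probability is at most $TK^{3t}/D$. Stopping the updates just before Phase 3 gives the same bound for Phase 4. The total is at most $2R^2K^{3R}/D=o(1)$.

*Too few clusters.* Let $\Delta_t=\log(\lambda/\max\{\lambda',1\})$ if round $t$ defines $\lambda'$, and $\Delta_t=0$ otherwise. Note that $\Delta_t\ge0$.

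Fix the description at the start of the round, and imagine that $i_1$ is drawn at the start of Phase 1. It is uniform among all $M$ leaders and independent of $a$. Once this leader is fixed, its level $b$ has only two possible values: 0, or the level of the register at which its $\varnothing$-run ends.

Fix either value, and let $z\ge0$ and $u=\lambda2^{-z}$. The inequality $\max\{\lambda',1\}\le u$ requires $u\ge1$ and $|a-b|<10(u+1)\le20u$. At most $41u$ of the at least $\lambda/3$ choices of $a$ satisfy this. So its probability is at most $2^{7-z}$. Integrating $\min\{1,2^{7-z}\}$ over $z\ge0$ gives less than 9. Allowing for both values of $b$, we obtain $\mathbb E[\Delta_t]\le18$.

Reaching $\lambda'<\sqrt L$ from $\lambda=\lfloor L/5\rfloor$ requires $\sum_t\Delta_t\ge\frac12\log L-3$. By Markov's inequality, this has probability at most
$$\frac{18R}{\frac12\log L-3}<\frac15.$$

The total failure probability is therefore below $1/2$. ∎

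*Proof of Theorem 2.* Apply Lemma 7 to the leader weights. In a completed Phase 2, every leader that is not idle incurs an RMR at weight $1/m$. The charge of the phase is thus at least the conditional probability that $i_1$ is not idle. This is at least the conditional probability that the round succeeds. By Lemma 10,
$$T\ \ge\ \sum_{t=0}^{R-1}\Pr[\text{round }t\text{ succeeds}]\ \ge\ \frac R2\ =\ \Omega(\log\log N).\qquad∎$$

## D Proof of Corollary 3

With an atomic `flip()`, the lock of Section 3 is deterministic. Lemmas 5 and 6 then give $O(\log\log N)$ RMRs per passage in the worst case.

Conversely, take a deterministic deadlock-free lock with worst-case cost $T$ that also uses objects with at most $c$ values. Store each such object in a register, and leave reads unchanged. To apply an operation with transition function $f$, repeatedly guess a uniform value $v$ and execute CAS$(v,f(v))$. On success, return the operation's response for $v$.

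Against the weak adversary, each attempt succeeds with probability at least $1/c$. Removing the failed attempts leaves an execution of the original lock. Failed attempts change no value, so they cause no invalidations in the CC variant in which only changes invalidate. In that variant, and in the DSM model, the new lock has expected RMR complexity at most $cT$. Theorem 2 applies to both, so $cT=\Omega(\log\log N)$. ∎
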